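# The Exact Trade-off Between Optimization and Generalization for Distributed SGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses bound the population risk of a gradient method by an optimization error $1/\tau$ plus a generalization gap $\tau/N$, where $\tau$ is the sum of the learning rates and $N$ is the number of samples. We determine when this conflict is real on a bounded domain, for all algorithms and up to constant factors. For smooth convex-concave games, the best population risk compatible with training error $\delta$ has order $\min\{1,N^{-1/2}+1/(N\delta)\}$. Distributed SGDA attains it on every connected network and for every number of local steps. The same law holds for Lipschitz convex minimization, which proves that the stability bound for gradient descent is tight and closes a gap left by Burla and Livni. Smooth convex minimization obeys a different law, $\min\{1,N^{-1/2}+1/(N^{3/2}\delta)\}$. There the classical term $\tau/N$ is loose by up to a factor $\sqrt N$, and projected gradient descent is statistically optimal throughout $\sqrt N\le\tau\le N$.

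## 1 Introduction

In distributed minimax learning, $m$ agents hold $n$ samples each. Agent $a$ samples from $\mathcal D_a$, and the goal is to solve

$$\min_{x\in X}\max_{y\in Y}F(x,y):=\frac1m\sum_{a=1}^m\mathbb E_{\xi\sim\mathcal D_a}f(x,y;\xi).$$

Training uses the average $F_S$ of the losses over the $N=mn$ observed samples.

Zhu et al. (2024) studied this problem for Distributed-SGDA, a framework containing local and decentralized stochastic gradient descent ascent. Their main conclusion is a trade-off: as training proceeds, the optimization bound improves and the generalization bound deteriorates. Hyperparameters are then chosen to balance the two, following Hardt et al. (2016).

This reasoning compares upper bounds. It does not show that an accurately trained model must overfit, and it does not exclude a better algorithm. We therefore ask:

> ***How much population risk must a learner accept in order to reach a given training error?***

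**Table 1.** Rates on unit balls, all tight up to constants and capped at $1$. The third column concerns Distributed-SGDA under condition (2) in the smooth cases and gradient descent in the nonsmooth case. Here $\tau=\eta H$ after $H$ steps of size $\eta$.

| Losses | Best risk at training error $\delta$ | Worst-case risk of the method | Earlier results on long training |
|---|---|---|---|
| Smooth convex-concave | $\frac1{\sqrt N}+\frac1{N\delta}$ | $\frac1\tau+\frac\tau N$ | upper bound $\tau/n$ plus network terms, for the weak risk (Zhu et al., 2024) |
| Smooth convex | $\frac1{\sqrt N}+\frac1{N^{3/2}\delta}$ | $\frac1\tau+\frac1{\sqrt N}+\frac\tau{N^{3/2}}$ | upper bound $\tau/N$ (Hardt et al., 2016) |
| Lipschitz convex | $\frac1{\sqrt N}+\frac1{N\delta}$ | $\frac1\tau+\eta\sqrt H+\frac\tau N$ | upper bound $\tau/N$, but constant lower bound only at $\tau\asymp N^{3/2}$ (Burla and Livni, 2026) |

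**Contribution.**

- *Lower bounds for every algorithm.* We construct problems on which every point with small training error has large population risk. One stochastic linear system handles both bilinear games and nonsmooth minimization.
- *A sharper stability theorem.* For smooth convex minimization, we bound the mean squared effect of replacing one sample by $\tau/N^{3/2}$, in place of the usual $\tau^2/N^2$.
- *Exact rates for Distributed-SGDA.* The worst-case risk returns to a constant at $\tau\asymp N$ for smooth games, but only at $\tau\asymp N^{3/2}$ for smooth minimization.

## 2 Related Work

**Stability of Minimax and Distributed Methods.** The stability approach of Bousquet and Elisseeff (2002) was applied to stochastic gradient methods by Hardt et al. (2016), refined by Lei and Ying (2020), and extended to nonsmooth losses by Bassily et al. (2020). Minimax versions include Farnia and Ozdaglar (2021), Lei et al. (2021) and Ozdaglar et al. (2022). Distributed minimax versions include Zhu et al. (2023, 2024) and Wang et al. (2026).

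We borrow two ideas. Doubly stochastic mixing preserves stability bounds (Richards and Rebeschini, 2020; Le Bars et al., 2024). Stability also controls the generalization of gradients (Lei, 2023).

**Lower Bounds for Generalization.** Shalev-Shwartz et al. (2010) and Feldman (2016) showed that empirical minimizers of convex losses can overfit. Chen et al. (2018) showed that fast convergence forces instability, which does not by itself imply large risk. Zhang et al. (2023) obtained risk $\tau/N$ for smooth losses without projection, where the iterates can travel arbitrarily far.

On bounded domains, Amir et al. (2021) proved that the nonsmooth term $\eta\sqrt H$ is necessary. Schliserman et al. (2025) and Livni (2024) reduced the required dimension. The closest work is Burla and Livni (2026). They make all sufficiently accurate empirical minimizers overfit in dimension $O(N)$, and obtain constant risk for gradient descent at $\tau\asymp N^{3/2}$. In polynomial dimension, we show that the correct threshold is $N$ for Lipschitz losses and $N^{3/2}$ for smooth losses.

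## 3 Problem Formulation

### 3.1 Distributed-SGDA Framework

Let $X,Y$ be closed Euclidean unit balls of arbitrary finite dimension. Write $Z=X\times Y$, $z=(x,y)$ and $V(z;\xi)=(\nabla_xf,-\nabla_yf)$. The corresponding fields of $F$ and $F_S$ are $V$ and $V_S$.

**Assumption 1 (Mixing matrix).** $W$ is symmetric and doubly stochastic, with $\lambda:=\|W-\mathbf 1\mathbf 1^\top/m\|<1$.

The algorithm runs $T$ rounds of $K$ local steps. Set $H=TK$ and $\tau=\eta H$, and start from $z_{a,0}=0$. At each step $t=0,\dots,H-1$, every agent independently draws a uniform subset of $b$ of its samples. It averages $V(z_{a,t};\xi)$ over this subset to obtain $v_{a,t}$. Then

$$z_{a,t+1}=\sum_{a'}(W_t)_{aa'}\,\mathrm{Proj}_Z(z_{a',t}-\eta v_{a',t}),$$

where $W_t=W$ if $K$ divides $t+1$ and $W_t=I$ otherwise. With $\bar z_t=\frac1m\sum_az_{a,t}$, the output is $\hat z=\frac1H\sum_{t<H}\bar z_t$.

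For $b=1$ this is the projected, averaged form of the method of Zhu et al. (2024). Local-SGDA has $\lambda=0$, and Decentralized-SGDA has $K=1$. Without $y$, the choice $m=1$, $b=N$ gives gradient descent. We put

$$\omega=\frac{\eta K}{1-\lambda}\quad\text{if }m\ge2,\qquad \omega=0\quad\text{if }m=1.$$

### 3.2 Population and Empirical Risk

**Definition 1 (Strong primal-dual risk).** Let

$$\Delta(x,y)=\max_{y'\in Y}F(x,y')-\min_{x'\in X}F(x',y).$$

The training error $\Delta_S$ is defined in the same way from $F_S$. When $y$ is absent, these are the excess population and empirical risks.

**Definition 2 (Trade-off function).** For a class of problems, let

$$\mathcal R(\delta)=\inf_{\mathcal A}\ \sup_{\text{problems}}\mathbb E\,\Delta(\mathcal A(S)).$$

The infimum ranges over randomized learners with $\mathbb E\,\Delta_S(\mathcal A(S))\le\delta$ on every problem in the class. Learners know the loss, see all samples and have unlimited computation.

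### 3.3 Algorithmic Stability

The samples $\xi_1,\dots,\xi_N$ are independent, and $a(j)$ denotes the owner of $\xi_j$. For a quantity $U$ computed from the data, $U^{(j)}$ is its value when $\xi_j$ is replaced by an independent copy $\xi_j'$ and the algorithm's randomness is kept fixed.

Let $\mathbb E_j$ integrate out $\xi_j$, and set $\partial_j=\mathrm{Id}-\mathbb E_j$. The $\partial_j$ are commuting orthogonal projections in $L^2$, and

$$\mathbb E\|U-U^{(j)}\|^2=2\,\mathbb E\|\partial_jU\|^2.\tag{1}$$

### 3.4 Assumptions and Notations

We consider three classes. Each condition holds for every $\xi$.

- **Smooth C-C:** $f$ is convex-concave with $1$-Lipschitz gradient on the whole space, and $\|\nabla f\|\le1$ on $Z$.
- **Smooth convex:** the same, with $y$ absent.
- **Lipschitz convex:** $y$ is absent, and $f$ is convex and $1$-Lipschitz.

In all three classes $\Delta\le2\sqrt2$. Agent-dependent losses are covered by including the agent's index in $\xi$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

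## 4 Theoretical Results

### 4.1 The Trade-off for Arbitrary Learners

**Theorem 1 (Forced overfitting).** *Let $D$ be an integer with $16\le D<N/2$. Each class contains a problem with i.i.d. data for which, with probability at least $0.99$, the following holds for all $z\in Z$.*

*(i) In the smooth C-C class, with a bilinear loss, and in the Lipschitz convex class,*

$$\Delta_S(z)\le\frac1{17\sqrt{ND}}\quad\Longrightarrow\quad\Delta(z)\ge\frac1{18}\sqrt{\frac DN}.$$

*(ii) In the smooth convex class,*

$$\Delta_S(z)\le\frac1{200D\sqrt N}\quad\Longrightarrow\quad\Delta(z)\ge\frac D{200N}.$$

*In both minimization classes, dimension $O(N^4\log N)$ suffices if both thresholds are divided by $3$.*

**Theorem 2 (Exact trade-off).** *For all $N\ge1$ and $\delta>0$,*

$$\mathcal R(\delta)\asymp\begin{cases}\min\left\{1,\ \dfrac1{\sqrt N}+\dfrac1{N\delta}\right\}&\text{for smooth C-C and Lipschitz convex losses},\\[3mm]\min\left\{1,\ \dfrac1{\sqrt N}+\dfrac1{N^{3/2}\delta}\right\}&\text{for smooth convex losses}.\end{cases}$$

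**Remark 1.** Theorem 1 concerns points rather than trajectories. It therefore converts any convergence guarantee into a risk lower bound, including guarantees for extragradient, proximal and accelerated methods.

The bilinear example has exponential dimension. This is necessary for constant overfitting with bilinear losses, because matrix concentration gives $\mathbb E\sup_z|\Delta-\Delta_S|\lesssim\sqrt{\log(2d)/N}$ in dimension $d$.

### 4.2 Convex-Concave Case

**Theorem 3 (Strong PD population risk).** *For smooth C-C losses, Distributed-SGDA satisfies*

$$\mathbb E\Delta_S(\hat z)\le e_{\rm opt}:=\frac2\tau+2\eta+4\omega.$$

*If $\eta\tau\le1$, then also*

$$\mathbb E\Delta(\hat z)\le e_{\rm opt}+32\left(\frac\tau N+\frac1{\sqrt N}\right).$$

The following condition gives $\max\{\eta,\omega\}\le1/\tau$, and hence $e_{\rm opt}\le8/\tau$:

$$\eta^2K^2T\le1-\lambda.\tag{2}$$

**Corollary 4.** *For every choice of $m,n,b,K,T,W,\eta$ satisfying (2),*

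$$\sup_{\text{smooth C-C}}\mathbb E\Delta(\hat z)\asymp\min\left\{1,\ \frac1\tau+\frac\tau{mn}\right\}.$$

***Local-SGDA*** ($\lambda=0$): this is the exact rate whenever $T\ge\tau^2$.

***Local-DSGDA*** and ***Decentralized-SGDA***: the same rate holds whenever $T\ge\tau^2/(1-\lambda)$. In this regime the topology and the number of local steps have no further effect on the order of the worst-case risk.

**Remark 2.** In the C-C case, Zhu et al. (2024) use the smaller *weak* risk $\max_{y'}\mathbb EF(x,y')-\min_{x'}\mathbb EF(x',y)$. Appendix E shows that $\mathbb E\Delta_S\le\delta$ can force weak risk at least $c\min\{1,(N\delta)^{-2}\}-N^{-1/2}$, for a universal $c>0$. Thus the weak risk also becomes constant at $\tau\asymp N$. We do not determine its exact order at intermediate times.

### 4.3 Smooth Convex Case

**Theorem 5 (Stability and generalization).** *Suppose the losses are smooth convex and $\eta\le1/2$. Put $\rho=2/\sqrt N+\omega+2\eta/b$. Then for all $t\le H$,*

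$$\frac1N\sum_j\mathbb E\|\bar x_t-\bar x_t^{(j)}\|^2\le\frac{4\rho\tau}N.$$

*Moreover,*

$$\frac1H\sum_{t<H}\mathbb E[F(\bar x_t)-F_S(\bar x_t)]\le6\rho+\frac{2\rho\tau}N.$$

The usual stability argument discards a negative term supplied by cocoercivity. We keep it. It limits how much one sample's gradient depends on the other samples. On a bounded domain, this in turn limits the term that makes the two runs diverge.

**Corollary 6.** *For Distributed-SGDA under (2), and for gradient descent with any $\eta\le1/2$,*

$$\sup_{\text{smooth convex}}\mathbb E\Delta(\hat x)\asymp\min\left\{1,\ \frac1\tau+\frac1{\sqrt N}+\frac\tau{N^{3/2}}\right\}.$$

**Remark 3.** At $\tau=N$, the same algorithm has the optimal risk $O(N^{-1/2})$ on every smooth convex problem and constant risk on some bilinear game.

### 4.4 Lipschitz Convex Case

For $H$ steps of projected subgradient descent with averaged output, Bassily et al. (2020) give expected excess risk $O(1/\tau+\eta\sqrt H+\tau/N)$. For all $N,\eta,H$, Amir et al. (2021) give an instance with expected excess risk $\Omega(\min\{1,1/\tau+\eta\sqrt H\})$. Theorem 1 supplies the remaining term.

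**Corollary 7.** *The worst-case risk of this method over Lipschitz convex losses is*

$$\Theta\left(\min\left\{1,\ \frac1{\eta H}+\eta\sqrt H+\frac{\eta H}N\right\}\right).$$

## 5 Conclusion

**Is the trade-off real?** For smooth games and Lipschitz convex losses, training error well below $N^{-1/2}$ necessarily increases the worst-case population risk. For smooth convex minimization, training error can be reduced to $1/N$ without changing the order of that risk.

**When should training stop?** For Distributed-SGDA under (2), the optimal choice on games is $\tau\asymp\sqrt{mn}$. On smooth minimization problems, every $\tau$ between $\sqrt{mn}$ and $mn$ is optimal.

The exact weak-risk curve, the trade-off for smooth games in polynomial dimension, and the minimization rates in dimension $O(N)$ are not settled here.

---

Appendix A contains two basic lemmas. Appendices B, C and D prove Theorems 1, 3 and 5. Appendix E derives Theorem 2 and the corollaries.

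## Appendix A. Preliminary

The first lemma is a standard second-moment computation; compare Bousquet et al. (2020) and Lei (2023).

**Lemma 1.** *For square-integrable random vectors $U_1,\dots,U_N$ depending on the data and the algorithm's randomness,*

$$\mathbb E\Big\|\sum_j\partial_jU_j\Big\|^2\le\sum_j\mathbb E\|U_j\|^2+\frac12\sum_{i\ne j}\mathbb E\|U_j-U_j^{(i)}\|^2.$$

*Proof.* Each diagonal term is at most $\mathbb E\|U_j\|^2$. For $i\ne j$, the projection property gives

$$\mathbb E\langle\partial_iU_i,\partial_jU_j\rangle=\mathbb E\langle\partial_i\partial_jU_i,\partial_i\partial_jU_j\rangle\le\tfrac12\mathbb E\|\partial_jU_i\|^2+\tfrac12\mathbb E\|\partial_iU_j\|^2.$$

Sum over ordered pairs and use (1). ∎

**Lemma 2.** *For smooth C-C losses, $\frac1m\sum_a\|z_{a,t}-\bar z_t\|^2\le\omega^2$. Moreover,*

$$\mathrm{Reg}:=\max_{u\in Z}\frac1H\sum_{t<H}\langle V_S(\bar z_t),\bar z_t-u\rangle$$

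*satisfies $\Delta_S(\hat z)\le\mathrm{Reg}$ and $\mathbb E\,\mathrm{Reg}\le e_{\rm opt}$.*

*Proof.* A projected step moves each agent by at most $\eta$. After $r$ mixings, its contribution to the root mean square disagreement is at most $\eta\lambda^r$. For each $r$, at most $K$ earlier steps have undergone exactly $r$ mixings. Summing over $r$ proves the first claim, which is trivial for $m=1$.

Neither projection nor mixing increases $\sum_a\|z_a-u\|^2$. Telescoping gives, for every $u\in Z$,

$$\frac1{mH}\sum_{a,t}\langle v_{a,t},z_{a,t}-u\rangle\le\frac1\tau+\frac\eta2.$$

Replace $v_{a,t}$ by agent $a$'s full empirical field at $z_{a,t}$. The errors are conditionally centered, mutually orthogonal, and have second moment at most $1$. The expected maximum over $u$ therefore increases by at most $\sqrt{2/(mH)}\le(\eta+1/\tau)/\sqrt2$.

The map $z\mapsto\langle V(z;\xi),z-u\rangle$ is $4$-Lipschitz on $Z$, so replacing $z_{a,t}$ by $\bar z_t$ costs at most $4\omega$. This bounds $\mathbb E\,\mathrm{Reg}$. Finally, convexity-concavity gives $\Delta_S(\hat z)\le\mathrm{Reg}$. ∎

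## Appendix B. Proof of Forced Overfitting

### B.1 A Linear System Indexed by Subsets

Draw the samples uniformly from $[M]$, where $M=10^4N^2$. With probability at least $0.99$ they are distinct. We work on this event and regard $S$ as a set.

Coordinates are indexed by subsets $A\subset[M]$, and $|A|$ is called the *level*. Let $\varphi_k=\varphi_k(S)$ be the unit vector equal to $\binom Nk^{-1/2}$ on the $k$-subsets of $S$ and zero elsewhere.

Choose levels $k_0<k_1\le(N+1)/2$ and weights $c_{k_0}\ge\dots\ge c_{k_1}>0$. For $k_0<k\le k_1$, set

$$t_k=\frac{c_k}{c_{k-1}}\sqrt{\frac k{N-k+1}}\le1.$$

For a vector $w$ on levels $k_0,\dots,k_1$, and $|A|=k-1$ with $k_0<k\le k_1$, define

$$(B_\xi w)_A=\mathbf 1_{\{\xi\notin A\}}\,(w_{A\cup\{\xi\}}-t_kw_A),\qquad(Qw)_A=t_kw_A.$$

The training equations $B_\xi w=0$ propagate mass to higher levels. A fresh sample penalizes that mass through $Q$.

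**Lemma 3.** *We have $\|B_\xi\|\le\sqrt2$, and $B_\xi\sum_{k=k_0}^{k_1}c_k\varphi_k=0$ for every $\xi\in S$. If $k_1\|w\|^2\le2D$, then*

$$\left(\mathbb E_\xi\|B_\xi w+Qw\|^2\right)^{1/2}\le0.02\sqrt{D/N}.\tag{3}$$

*Proof.* The nonzero rows of $B_\xi$ have disjoint supports and norms at most $\sqrt2$.

For $\xi\in S$, we have $A\subset S$ exactly when $A\cup\{\xi\}\subset S$. The ratio of the nonzero entries of $c_k\varphi_k$ and $c_{k-1}\varphi_{k-1}$ is $t_k$. This proves the second claim.

Finally, $\|B_\xi w+Qw\|^2\le2\sum_{A\ni\xi}w_A^2$. Its expectation is at most $2k_1\|w\|^2/M\le4D/M$, which gives (3). ∎

### B.2 Proof of Theorem 1(i)

Take $k_0=0$, $k_1=D$ and

$$c_k^2=\frac1{2\sqrt{kD}}\quad(1\le k\le D),\qquad c_0=c_1.$$

The variable $x$ occupies levels $1,\dots,D$. Let $\tilde x$ be $x$ extended by the fixed coordinate $\tilde x_\varnothing=c_0$. Then $\|\tilde x\|^2\le2$, so (3) applies. The two losses are

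$$f(x,y;\xi)=\tfrac13\langle y,B_\xi\tilde x\rangle,\qquad f(x;\xi)=\tfrac13\|B_\xi\tilde x\|.$$

They belong to the stated classes because $\|B_\xi\|\le\sqrt2$ and $\|B_\xi\tilde x\|\le2$.

**Training error.** The point $u=\sum_{k=1}^Dc_k\varphi_k$ is feasible, since $\sum_{k\le D}k^{-1/2}\le2\sqrt D$. By Lemma 3, all training losses vanish at $x=u$. Put $\bar B=\frac1N\sum_{\xi\in S}B_\xi$. For both losses it follows that

$$\Delta_S(z)\ge\tfrac13\|\bar B\tilde x\|.\tag{4}$$

Let $s_k=\langle\tilde x,\varphi_k\rangle/c_k$, so $s_0=1$. Each $k$-subset of $S$ can be written as $A\cup\{\xi\}$ with $\xi\notin A$ in $k$ ways. Each $(k-1)$-subset omits $N-k+1$ elements of $S$. Hence

$$\begin{aligned}\langle\bar B\tilde x,\varphi_{k-1}\rangle&=\frac1N\binom N{k-1}^{-1/2}\Bigg(k\sum_{\substack{A\subset S\\|A|=k}}\tilde x_A-t_k(N-k+1)\sum_{\substack{A\subset S\\|A|=k-1}}\tilde x_A\Bigg)\\&=\gamma_k(s_k-s_{k-1}),\qquad\text{where }\gamma_k=\frac{c_k\sqrt{k(N-k+1)}}N.\end{aligned}$$

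Since $\gamma_k^2\ge\sqrt k/(4N\sqrt D)$, we have $\sum_k\gamma_k^{-2}\le8ND$. The $\varphi_k$ are orthonormal. Cauchy–Schwarz, (4) and the assumed bound on $\Delta_S$ therefore give

$$|s_k-1|\le\sqrt{8ND}\,\|\bar B\tilde x\|\le\frac{3\sqrt8}{17}<\frac12\qquad(0\le k\le D).$$

**Population risk.** Level $k$ of $\tilde x$ thus has norm at least $c_k/2$. Consequently,

$$\|Q\tilde x\|^2\ge\frac14\sum_{k=1}^Dt_k^2c_{k-1}^2\ge\frac1{8N\sqrt D}\sum_{k=1}^D\sqrt k\ge\frac D{12N}.$$

By (3),

$$\mathbb E_\xi\|B_\xi\tilde x\|\ge\|\mathbb E_\xi B_\xi\tilde x\|\ge0.26\sqrt{D/N}.\tag{5}$$

At the comparator $x'=0$, the residual has norm

$$t_1c_0=(2N\sqrt D)^{-1/2}\le0.09\sqrt{D/N},$$

because $D\ge16$. Both losses therefore satisfy $\Delta(z)\ge\frac{0.17}3\sqrt{D/N}\ge\frac1{18}\sqrt{D/N}$. ∎

### B.3 Proof of Theorem 1(ii)

Here a linear term records the sample, and a fixed convex term ties that record to an overfitting point. This device follows Schliserman et al. (2025), Livni (2024), and Burla and Livni (2026).

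Take $k_0=D$, $k_1=D+1$ and $c_D=c_{D+1}=1$. Write $x=(p,q)$, where $p\in\mathbb R^M$ and $q$ occupies levels $D,D+1$. For each $N$-set $S'$, put

$$u(S')=\tfrac13\big(\varphi_1(S'),\ \varphi_D(S')+\varphi_{D+1}(S')\big).$$

Let $\mathcal K$ be the convex hull of these points and $0$. Define

$$f(x;\xi)=\tfrac14\left(\tfrac12\operatorname{dist}(x,\mathcal K)^2-p_\xi+\tfrac12\|B_\xi q\|^2\right).$$

This loss is convex and $1$-smooth, and its gradient has norm at most $1$ on $X$.

**Training error.** Let $v=(\varphi_1(S)/\sqrt N,0)$. The point $u(S)+v$ is feasible, and Lemma 3 gives

$$4F_S(u(S)+v)\le-\tfrac12\|v\|^2-\langle v,u(S)\rangle.$$

Write any $x$ as $\pi+\nu$, where $\pi$ is its projection onto $\mathcal K$. Dropping the nonnegative term $\|B_\xi q\|^2$ and completing the square yields

$$4\Delta_S(x)\ge\tfrac12\|\nu-v\|^2+\langle v,u(S)-\pi\rangle.\tag{6}$$

Put $\psi=(0,\varphi_D(S))$. If $|S\setminus S'|=h$, then

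$$\langle v,u(S)-u(S')\rangle=\frac h{3N^{3/2}},\qquad3\langle\psi,u(S')\rangle=\frac{\binom{N-h}D}{\binom ND}\ge1-\frac{hD}N.$$

The last inequality is a union bound. Therefore

$$0\le\tfrac13-\langle\psi,\pi\rangle\le D\sqrt N\,\langle v,u(S)-\pi\rangle$$

holds at every $\pi=u(S')$. It also holds at $\pi=0$, and hence throughout $\mathcal K$. In particular, both terms in (6) are nonnegative.

Suppose $\Delta_S(x)\le\delta:=1/(200D\sqrt N)$. Since $\psi\perp v$,

$$\langle\psi,x\rangle\ge\tfrac13-4\delta D\sqrt N-\sqrt{8\delta}\ge\tfrac14.$$

**Population risk.** We obtain $\|Qq\|\ge\frac14\sqrt{D/N}$. Using (3) and $\mathbb E_\xi p_\xi\le M^{-1/2}$,

$$4F(x)\ge\frac{0.23^2}2\cdot\frac DN-\frac1{100N}\ge\frac D{50N}.$$

Since $F(0)=0$, the claim follows. ∎

### B.4 Reduction of the Dimension

Consider either minimization example. Denote its thresholds by $\delta$ and $\varepsilon$. For every $N$-set $S$,

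$$\Delta_S(x)/\delta+\Delta(x)/\varepsilon\ge1\qquad(x\in X).$$

Put $\alpha_{S,\xi}=\mathbf 1_{\{\xi\in S\}}/(N\delta)+1/(M\varepsilon)$, and let $f_\xi^*$ be the convex conjugate of $f(\cdot;\xi)$. Apply the optimality condition at a minimizer of the left side over $X$. It provides subgradients $g_{S,\xi}$ of norm at most $1$ such that, with $G_S=\sum_\xi\alpha_{S,\xi}g_{S,\xi}$,

$$-\|G_S\|-\sum_\xi\alpha_{S,\xi}f_\xi^*(g_{S,\xi})\ge1+\frac{\min_XF_S}\delta+\frac{\min_XF}\varepsilon.\tag{7}$$

Collect all $g_{S,\xi}$, all $G_S/\sum_\xi\alpha_{S,\xi}$, and one minimizer of $F$ and of each $F_S$. These are $\exp(O(N\log N))$ vectors of norm at most $1$.

Set $\theta=\min\{\delta,\varepsilon\}/12\gtrsim N^{-3/2}$. After rescaling, the Johnson–Lindenstrauss lemma gives a linear map $P$ into dimension $O(\theta^{-2}N\log N)$ that increases none of their norms and preserves all their inner products within $\theta$. By bilinearity, the inner-product guarantee extends to their convex hull.

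Let $\Omega_\xi=\operatorname{conv}\{g_{S,\xi}:|S|=N\}$. Put $\sigma=1$ in the smooth case and $\sigma=0$ otherwise. Define

$$f'(x;\xi)=\max_{g\in\Omega_\xi}\left\{\langle Pg,x\rangle-f_\xi^*(g)+\frac\sigma2\big(\|g\|^2-\|Pg\|^2\big)\right\}.$$

This function is convex and $1$-Lipschitz. When $\sigma=1$, the function $f_\xi^*-\frac12\|\cdot\|^2$ is convex. Then $f'$ is the conjugate of a $1$-strongly convex function of $Pg$, so it is $1$-smooth.

At each collected minimizer, $f'(Px;\xi)\le f(x;\xi)+2\theta$. Everywhere, $f'(x;\xi)\ge\langle Pg_{S,\xi},x\rangle-f_\xi^*(g_{S,\xi})$. Together with (7), these bounds give

$$\Delta_S'/\delta+\Delta'/\varepsilon\ge1-2\theta(1/\delta+1/\varepsilon)\ge2/3$$

on the new unit ball. Thus $\Delta_S'\le\delta/3$ implies $\Delta'\ge\varepsilon/3$. ∎

## Appendix C. Proof in the Convex-Concave Case

*Proof of Theorem 3.* The empirical bound is Lemma 2.

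**Stability.** Every minibatch field is monotone and $1$-Lipschitz. A common step therefore expands distances by at most $\sqrt{1+\eta^2}$. Replacing sample $j$ adds at most $2\eta/b$ at its owner whenever it is selected. Projection and mixing do not increase the sum of the agents' distances.

The number $Y_j$ of selections is binomial with parameters $H$ and $b/n$. Since $\eta^2H\le1$,

$$\|\bar z_t-\bar z_t^{(j)}\|\le\frac{2\sqrt e\,\eta}{mb}Y_j.$$

Using $\|Y_j\|_{L^2}\le Hb/n+\sqrt{Hb/n}$, we obtain

$$\|\bar z_t-\bar z_t^{(j)}\|_{L^2}\le\epsilon:=2\sqrt e\,(\tau/N+N^{-1/2}).$$

**Generalization.** Let $U_j=\mathbb E_{\xi_j'}V(\bar z_t^{(j)};\xi_j)$. Then $\|U_j\|\le1$ and $\|U_j-U_j^{(i)}\|_{L^2}\le\epsilon$ for $i\ne j$. By smoothness, $\partial_jU_j$ differs from

$$V(\bar z_t;\xi_j)-\mathbb E_{\xi\sim\mathcal D_{a(j)}}V(\bar z_t;\xi)$$

by at most $2\epsilon$ in $L^2$. Averaging over $j$ and applying Lemma 1 gives

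$$\mathbb E\|V_S(\bar z_t)-V(\bar z_t)\|\le3\epsilon+N^{-1/2}.$$

Finally, convexity-concavity of $F$ gives

$$\Delta(\hat z)\le\mathrm{Reg}+\frac{2\sqrt2}H\sum_{t<H}\|V_S(\bar z_t)-V(\bar z_t)\|.$$

The theorem follows because $2\sqrt2(6\sqrt e+1)<32$. ∎

## Appendix D. Proof in the Smooth Convex Case

*Proof of Theorem 5.* Write $g_{j,t}=\nabla f(x_{a(j),t};\xi_j)$, and define

$$I_t=\frac1{Nm}\sum_{i,a}\mathbb E\|x_{a,t}-x_{a,t}^{(i)}\|^2,\qquad J_t=\frac1N\sum_{i\ne j}\mathbb E\|g_{j,t}-g_{j,t}^{(i)}\|^2,$$

$$\Gamma_t=\frac1N\sum_j\mathbb E\langle g_{j,t},\,x_{a(j),t}^{(j)}-x_{a(j),t}\rangle.$$

**Step 1: a recursion for stability.** Fix a replaced sample $i$ and an agent $a$ with minibatch $\mathcal B$. Suppress $t$, and put $r=x_a-x_a^{(i)}$. The difference of minibatch gradients is $U+U'$, where

$$U=\frac1b\sum_{j\in\mathcal B\setminus\{i\}}(g_j-g_j^{(i)}),\qquad U'=\frac{\mathbf 1_{\{i\in\mathcal B\}}}b(g_i-g_i^{(i)}).$$

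Cocoercivity of gradients of $1$-smooth convex functions gives

$$\langle U,r\rangle\ge\frac1b\sum_{j\in\mathcal B\setminus\{i\}}\|g_j-g_j^{(i)}\|^2\ge\|U\|^2.$$

Since $\eta\le1/2$,

$$\|r-\eta(U+U')\|^2\le\|r\|^2-\frac\eta b\sum_{j\in\mathcal B\setminus\{i\}}\|g_j-g_j^{(i)}\|^2-2\eta\langle U',r\rangle+2\eta^2\|U'\|^2.$$

Each local sample is selected with probability $b/n$, independently of the data and the current iterates. If $a\ne a(i)$, then $U'=0$. If $a=a(i)$, exchanging $\xi_i$ and $\xi_i'$ gives

$$-2\eta\,\mathbb E\langle U',r\rangle=\frac{4\eta}n\mathbb E\langle g_i,x_a^{(i)}-x_a\rangle,$$

and $\mathbb E\|U'\|^2\le4/(bn)$. Projection and mixing do not increase the sum of squared distances. Averaging over $a$ and $i$ yields

$$I_{t+1}\le I_t+\frac\eta N\left(4\Gamma_t-J_t+\frac{8\eta}b\right).\tag{8}$$

**Step 2: controlling $\Gamma_t$ by $J_t$.** Integrating out $\xi_j'$ and using the self-adjointness of $\partial_j$ gives

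$$\Gamma_t=-\frac1N\sum_j\mathbb E\langle\partial_jg_{j,t},\,x_{a(j),t}\rangle.$$

Because $\|\partial_jg_{j,t}\|_{L^2}\le1$, Lemma 2 lets us replace $x_{a(j),t}$ by $\bar x_t$ at total cost $\omega$. Now use $\|\bar x_t\|\le1$ and Lemma 1:

$$\Gamma_t\le\omega+\frac1N\Big\|\sum_j\partial_jg_{j,t}\Big\|_{L^2}\le\omega+\sqrt{\frac{1+J_t/2}N}\le\omega+\frac2{\sqrt N}+\frac{J_t}8.\tag{9}$$

The last step uses $\sqrt{J_t/(2N)}\le J_t/8+1/N$.

Substituting (9) into (8) gives $I_{t+1}\le I_t+\frac\eta N(4\rho-J_t/2)$. Since $I_0=0$ and $I_H\ge0$,

$$I_t\le\frac{4\rho\tau}N,\qquad\frac1H\sum_{t<H}J_t\le8\rho,\qquad\frac1H\sum_{t<H}\Gamma_t\le2\rho.\tag{10}$$

Jensen's inequality now gives the stability claim.

**Step 3: generalization.** By exchanging $\xi_j$ with $\xi_j'$, and then by smoothness,

$$\begin{aligned}\mathbb E[F(\bar x_t)-F_S(\bar x_t)]&=\frac1N\sum_j\mathbb E\big[f(\bar x_t^{(j)};\xi_j)-f(\bar x_t;\xi_j)\big]\\&\le\frac1N\sum_j\mathbb E\langle\nabla f(\bar x_t;\xi_j),\bar x_t^{(j)}-\bar x_t\rangle+\frac{I_t}2.\end{aligned}$$

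Replacing the gradient by $g_{j,t}$ costs at most $2\omega$. Replacing the displacement by $x_{a(j),t}^{(j)}-x_{a(j),t}$ costs at most another $2\omega$. The right side is therefore at most $\Gamma_t+4\omega+I_t/2$. Average over $t$ and apply (10). ∎

## Appendix E. Proof of the Exact Rates

### E.1 Lower Bounds

**Overfitting term.** Suppose a learner has $\mathbb E\Delta_S\le\delta$ throughout a class. Choose the largest admissible $D$ for which the training threshold in Theorem 1 is at least $2\delta$. By Markov's inequality, the conclusion of that theorem applies to the output with probability at least $0.49$.

In case (i), $D\asymp\min\{N,1/(N\delta^2)\}$, which gives risk $\gtrsim\min\{1,1/(N\delta)\}$. In case (ii), $D\asymp\min\{N,1/(\delta\sqrt N)\}$, which gives risk $\gtrsim\min\{1,1/(N^{3/2}\delta)\}$. If no such $D$ exists, these terms are $O(N^{-1/2})$ and the next bound suffices.

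**Statistical term.** Take $f(x;\xi)=\xi x$ on $[-1,1]$, where $\xi\in\{-1,1\}$ has mean $\pm1/(4\sqrt N)$. By Pinsker's inequality, the two laws of $S$ have total variation distance below $1/3$. An output that does not have the optimal sign has risk at least $1/(4\sqrt N)$. Every learner therefore has worst-case risk $\gtrsim N^{-1/2}$.

**Optimization term.** For the gradient methods, take $f(x)=-sx$ with $s=\min\{1,1/(2\tau)\}$. No iterate exceeds $1/2$, so the risk is at least $s/2$.

### E.2 Proof of the Corollaries

Under (2), $\mathbb E\Delta_S(\hat z)\le8/\tau$. Section E.1 with $\delta=8/\tau$ gives the lower bounds in Corollaries 4 and 6. Theorem 3 gives the upper bound in Corollary 4, since $N^{-1/2}\le1/\tau+\tau/N$.

For smooth convex losses, let $x^*$ minimize $F$. Convexity, Theorem 5 and $\mathbb EF_S(x^*)=F(x^*)$ give

$$\mathbb E\Delta(\hat x)\le6\rho+\frac{2\rho\tau}N+\frac1H\sum_{t<H}\mathbb E[F_S(\bar x_t)-F_S(x^*)].$$

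Under (2), the last term is at most $\mathbb E\,\mathrm{Reg}\le8/\tau$, and $\rho\lesssim N^{-1/2}+1/\tau$. This proves Corollary 6 for Distributed-SGDA.

For gradient descent with $\eta\le1/2$, we have $\rho\le3/\sqrt N$. The standard descent inequality

$$F_S(x_{t+1})-F_S(u)\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta}$$

gives $\frac1H\sum_{t<H}\Delta_S(x_t)\le\frac1{2\tau}+\frac1H\le\frac1\tau$. The same upper and lower bounds follow.

For Corollary 7, the cited results settle the case $\eta\sqrt H>1$. Otherwise, subgradient descent has training error at most $1/(2\tau)+\eta/2\le1/\tau$, and Section E.1 supplies the term $\min\{1,\tau/N\}$. ∎

### E.3 Proof of Theorem 2

Section E.1 gives the lower bounds. For the two smooth classes, run Distributed-SGDA with $\tau=\max\{8/\delta,\sqrt N\}$ and enough rounds to satisfy (2). Its expected training error is at most $\delta$, and Corollaries 4 and 6 give the claimed risks.

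For Lipschitz convex losses, minimize $F_S(x)+\frac\mu2\|x\|^2$ with $\mu=\min\{\delta,N^{-1/2}\}$. The training error is at most $\mu/2$. By strong convexity, replacing one sample moves the minimizer by at most $2/(\mu N)$. The expected risk is therefore at most $\mu/2+2/(\mu N)$. ∎

### E.4 Proof of Remark 2

In Section B.2, use instead the smooth C-C loss

$$f(x,y;\xi)=\tfrac16\left(\langle y,B_\xi\tilde x\rangle+\tfrac12\|B_\xi\tilde x\|^2\right).$$

Inequality (4) holds with $1/6$ in place of $1/3$. By (5), training error at most $1/(34\sqrt{ND})$ implies $F(x,0)\ge D/(200N)$. Also, $F(x,0)\ge0$ and $F(0,y)\le N^{-1/2}$ everywhere on $Z$.

The weak risk is at least $\mathbb EF(x,0)-\mathbb EF(0,y)$. Choosing $D$ and applying Markov's inequality as in Section E.1 proves the claim. If no $D$ qualifies, the claimed bound is nonpositive for small enough $c$, while the weak risk of a C-C problem is nonnegative. ∎
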